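# Guessing with a Bit of Help: A Short Proof of the Maximum-Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can one bit shorten the search for a uniform binary vector, if that bit is computed from the output of a memoryless channel? Weinberger and Shayevitz bounded the gain in the guessing moments by combining a maximum-entropy estimate with a strong data-processing inequality. We give a short, self-contained proof of their bound from Bessel's inequality, the logarithmic series, and one application of Jensen's inequality. It rests on the fact that the law of the guessing time is an antisymmetric perturbation of the uniform law, however biased the bit may be. The proof covers every channel with a uniform binary input, and replaces the strong data-processing constant by the squared maximal correlation, which is explicit and never larger. We also strengthen their Fourier-analytic bound for the binary symmetric channel without using hypercontractivity, and shorten the proofs of their upper bounds. As a by-product, we show that their Greedy Dictator conjecture fails for the first moment at every erasure probability in $(1/2,1)$.

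## I. Introduction

Alice searches for the value of a discrete random variable $X$ by trying one candidate at a time. She does best by trying the likelier candidates first, and the $s$th moment of the number of her trials is then denoted by $G_s(X)$ [2], [3]. If she is first told the value of another random variable $B$, she sorts by posterior probability, and the moment becomes $G_s(X\mid B)$.

Weinberger and Shayevitz [1] studied the case where Alice's target is a uniform binary vector $X^n$. A helper, Bob, sees the output $Y^n$ of a memoryless channel fed with $X^n$, and sends her one bit $B=f(Y^n)$. The *guessing efficiency* $\gamma_s$ is the smallest ratio $G_s(X^n\mid B)/G_s(X^n)$ that he can attain as $n\to\infty$. Their main theorem, the maximum-entropy bound [1, Theorems 5 and 11], states that for all $s>0$,

$$
\gamma_s\ \ge\ C_s\,2^{-s\eta},\qquad C_s:=\frac{s^{s-1}(s+1)}{e\,\Gamma^s(1/s)}. \tag{1}
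$$

Here $\eta$ is the strong data-processing inequality (SDPI) constant of the reverse channel. For the binary symmetric channel (BSC) with crossover probability $\delta$, it equals $(1-2\delta)^2$.

The proof in [1] passes through the conditional entropy of $X^n$ given $B$. We work instead with the unconditional law of the guessing time. Section II computes this law exactly, and Section III-A deduces (1) from it in two steps. These two sections contain the entire proof, which uses no SDPI, conditional entropy, chain rule, or induction on $n$. It gives a bound at every blocklength, with $\eta$ replaced by a second moment $\rho^2\le\eta$.

The remaining sections treat the other bounds of [1] and are not needed for (1). Section III-B gives a closed-form bound for the BSC that dominates the Fourier-analytic one. Section IV recovers the Dictator and Majority bounds. Section V concerns the binary erasure channel (BEC).

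*Related Work.* Rioul [4, Eq. (126)] proved a non-asymptotic form of the inequality between guessing moments and entropy used in [1]. Béguinot and Rioul [5] derived its optimal finite-alphabet version from Gibbs' inequality. Our step (8) is this standard argument, whose idea goes back to Massey [2].

The simplest proof of (1) that we can assemble from the literature combines that step with the bound $I(X^n;B)\le\eta$ bits. The latter requires the tensorization of the SDPI constant [8], [9]. For the BSC one must also evaluate the constant, or use Mrs. Gerber's Lemma [7] instead. Our proof dispenses with this information bound.

The closest earlier argument is that of Ordentlich, Shayevitz and Weinstein [6, Proposition 3]. For the BSC and *balanced* $f$, they obtain $I(X^n;B)\le(1-2\delta)^2$ from Parseval's identity and the series of the binary entropy. We use the same series. Our variance estimate is a special case of Witsenhausen's theorem on maximal correlation [10], and we prove it directly. That Alice's two orders are reverses of each other was noted for the BEC in [1, Section VI-A]. What we add is the observation that this reversal cancels the bias of $f$ in the law of the guessing time, so that a variance estimate suffices for every $f$.

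Two stronger statements lie outside our argument. The reversal is specific to one bit, so it does not give the $k$-bit extension in [1, Remark 12]. Also, the recently announced proofs of the Courtade–Kumar conjecture [11], among them [12]–[15], improve the exponent in (1) for the BSC through [1, Remark 7]. They are much longer, and we neither use nor recover that improvement.

## II. Problem Statement

Let $(X_j,Y_j)$ be i.i.d. pairs, with $X_j$ uniform on $\{-1,1\}$ and $Y_j$ in an arbitrary alphabet $\mathcal Y$. Fix $s>0$, put $N:=2^n$, and define

$$
\gamma_s:=\limsup_{n\to\infty}\ \inf_{f:\mathcal Y^n\to\{-1,1\}}\frac{G_s(X^n\mid f(Y^n))}{G_s(X^n)}. \tag{2}
$$

The denominator is $N^{-1}\sum_{i=1}^N i^s=(1+o(1))N^s/(s+1)$. We write $\gamma_s(\delta)$ for the BSC with $\delta\in[0,1/2]$. From here on, entropies and divergences are in nats.

The channel enters through

$$
\psi(y):=\mathbb E[X_1\mid Y_1=y],\qquad \rho:=\sqrt{\mathbb E\,\psi^2(Y_1)}. \tag{3}
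$$

The number $\rho$ is the maximal correlation of $X_1$ and $Y_1$. For the BSC, $\psi(y)=(1-2\delta)y$ and $\rho=1-2\delta$.

Given $f$, let $B:=f(Y^n)$ and $g(x):=\mathbb E[B\mid X^n=x]$. List the points of the cube so that their $g$-values are $g_1\ge\dots\ge g_N$. Since

$$
\Pr(X^n=x,\ B=\pm1)=\frac{1\pm g(x)}{2N},
$$

it is optimal for Alice to read this list forwards if $B=1$ and backwards if $B=-1$. Let $R$ be the resulting guessing time, so that $G_s(X^n\mid B)=\mathbb E R^s$.

**Proposition 1.** *Let $d_i:=(g_i-g_{N+1-i})/2$ for $1\le i\le N$. Then*

$$
\Pr(R=i)=\frac{1+d_i}{N},\qquad d_{N+1-i}=-d_i,\qquad |d_i|\le1, \tag{4}
$$

*and*

$$
\frac1N\sum_{i=1}^N d_i^2\ \le\ \operatorname{Var}g(X^n)\ \le\ \rho^2. \tag{5}
$$

*Proof.* The two values of $B$ contribute $(1+g_i)/(2N)$ and $(1-g_{N+1-i})/(2N)$ to $\Pr(R=i)$, which gives (4). With $m:=\mathbb EB$, we have $2d_i^2\le(g_i-m)^2+(g_{N+1-i}-m)^2$. Averaging over $i$ gives the first inequality in (5).

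For the second, expand $g$ in the orthonormal basis $\prod_{j\in S}x_j$, $S\subseteq\{1,\dots,n\}$. Given $Y^n$, the $X_j$ are independent with means $\psi(Y_j)$. Hence

$$
\operatorname{Var}g(X^n)=\sum_{S\ne\emptyset}\Big(\mathbb E\Big[B\prod_{j\in S}X_j\Big]\Big)^2=\sum_{S\ne\emptyset}\Big(\mathbb E\Big[B\prod_{j\in S}\psi(Y_j)\Big]\Big)^2.
$$

The $\psi(Y_j)$ are independent and have mean zero. The products in the last sum are therefore orthogonal, with norms $\rho^{|S|}\le\rho$. By Bessel's inequality, the sum is at most $\rho^2\,\mathbb EB^2=\rho^2$. ∎

## III. Lower Bounds on $\gamma_s$

### A. A Maximum-Entropy Bound

**Theorem 2.** *For every memoryless channel with a uniform binary input, every $n\ge1$ and $s>0$, and every $f:\mathcal Y^n\to\{-1,1\}$,*

$$
G_s(X^n\mid f(Y^n))\ \ge\ \frac{s^{s-1}}{e\,\Gamma^s(1/s)}\cdot2^{s(n-\rho^2)}. \tag{6}
$$

*Consequently $\gamma_s\ge C_s2^{-s\rho^2}$, and in particular $\gamma_s(\delta)\ge C_s2^{-s(1-2\delta)^2}$.*

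*Proof.* By (4) and (5), the odd powers of the $d_i$ average to zero, and each positive even power averages to at most $\rho^2$. The series

$$
(1+t)\ln(1+t)=t+\sum_{k\ge2}\frac{(-t)^k}{k(k-1)}
$$

converges absolutely on $[-1,1]$. Thus

$$
\mathbb E\ln(1+d_R)=\frac1N\sum_{i=1}^N(1+d_i)\ln(1+d_i)\le\rho^2\Big(\frac1{1\cdot2}+\frac1{3\cdot4}+\cdots\Big)=\rho^2\ln2. \tag{7}
$$

Write $G:=\mathbb ER^s$, and note that $1+d_R>0$ almost surely. For any $\lambda>0$, (7) and Jensen's inequality give

$$
2^{-\rho^2}e^{-\lambda G}\ \le\ \mathbb E\,\frac{e^{-\lambda R^s}}{1+d_R}\ \le\ \frac1N\sum_{i=1}^N e^{-\lambda i^s}\ \le\ \frac1N\int_0^\infty e^{-\lambda t^s}\,dt\ =\ \frac{\Gamma(1/s)}{Ns\lambda^{1/s}}. \tag{8}
$$

Taking $\lambda=1/(sG)$ and raising to the power $s$ gives (6). Dividing by $G_s(X^n)$ and letting $n\to\infty$ gives the bound on $\gamma_s$. ∎

For the BSC this is already (1). For a general channel, recall that

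$$
\eta:=\sup_{Q_Y\ne P_Y}\frac{D(Q_X\|P_X)}{D(Q_Y\|P_Y)},
$$

where $Q_X$ is the image of $Q_Y$ under $P_{X|Y}$. The comparison with $\rho^2$ is classical [8], and we include its proof.

**Corollary 3.** *We have $\rho^2\le\eta$. Hence (1) holds for every memoryless channel with a uniform binary input.*

*Proof.* We may assume $\rho>0$. Take $Q_Y=(1+t\psi)P_Y$ with $t\downarrow0$, so that $Q_X$ has mean $t\rho^2$. Then $D(Q_X\|P_X)=t^2\rho^4/2+O(t^4)$ and $D(Q_Y\|P_Y)=t^2\rho^2/2+O(t^3)$. The ratio tends to $\rho^2$. ∎

This completes the proof of the main theorem of [1].

### B. A Total-Variation Bound

For the BSC, the Fourier-analytic bound [1, Theorem 9] is

$$
\gamma_s(\delta)\ \ge\ \max_{0\le\lambda\le1}\left[1-\frac{(s+1)\rho^\lambda}{(ps+1)^{1/p}}\right],\qquad p:=1+\rho^{2(1-\lambda)}. \tag{9}
$$

It is proved there by hypercontractivity. Reading the ratio in (2) as the sum of the two error probabilities of a hypothesis test gives a stronger bound with no free parameter.

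**Theorem 4.** *For the BSC and every $s>0$,*

$$
\gamma_s(\delta)\ \ge\ 1-(1-2\delta)\sqrt{2\Delta_s},\qquad \Delta_s:=\ln(s+1)-\frac{s}{s+1}. \tag{10}
$$

*Moreover, (10) implies (9).*

*Proof.* Let $r_b(x)$ be the position of $x$ in the order Alice uses when $B=b$, and put $\mu_b(x):=r_b(x)^s/\sum_{i=1}^N i^s$. Let $\nu_b$ be the law of the channel output when the input has law $\mu_b$, and let $u$ be the uniform law on the cube. Pinsker's inequality [16, Lemma 11.6.1] states that $|\nu(A)-u(A)|\le\sqrt{D(\nu\|u)/2}$ for every law $\nu$ and event $A$. Therefore

$$
\frac{G_s(X^n\mid B)}{G_s(X^n)}=\sum_{b=\pm1}\nu_b(f=b)\ \ge\ 1-\sum_{b=\pm1}\sqrt{D(\nu_b\|u)/2}. \tag{11}
$$

Next, $D(\nu_b\|u)\le\rho^2D(\mu_b\|u)$. This is a standard contraction [7], [8], with the following proof. A random sign with mean $t$ has entropy $\ln2-\phi(t)$, where $\phi(t):=\sum_{k\ge1}t^{2k}/(2k(2k-1))$. Termwise, $\phi(\rho t)\le\rho^2\phi(t)$. Let $U^n\sim\mu_b$ produce the output $V^n$, and put $m_j:=\mathbb E[U_j\mid U^{j-1}]$. Given $(U^{j-1},V^{j-1})$, the sign $V_j$ has mean $\rho m_j$. Since conditioning reduces entropy,

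$$
D(\nu_b\|u)=\sum_j\big[\ln2-H(V_j\mid V^{j-1})\big]\le\sum_j\mathbb E\,\phi(\rho m_j)\le\rho^2\sum_j\mathbb E\,\phi(m_j)=\rho^2D(\mu_b\|u).
$$

Put $w(t):=(s+1)t^s$. By Riemann sums, $D(\mu_b\|u)\to\int_0^1w\ln w=\Delta_s$, independently of $f$ and $b$. Now (11) yields (10).

To compare with (9), we may assume $\rho>0$, so that $1<p\le2$. Let

$$
M:=\Big(\int_0^1w^p\Big)^{1/p}=\frac{s+1}{(ps+1)^{1/p}}\ \ge\ 1.
$$

Jensen's inequality for the probability density $w$ gives

$$
(p-1)\Delta_s=\int_0^1w\ln\big(w^{p-1}\big)\le p\ln M\le\ln (M^2)\le M^2/e.
$$

Since $\rho^2=\rho^{2\lambda}(p-1)$, it follows that $\rho\sqrt{2\Delta_s}\le\sqrt{2/e}\,\rho^\lambda M\le\rho^\lambda M$ for every $\lambda\in[0,1]$. ∎

## IV. Upper Bounds on $\gamma_s$

The guessing time $R$ also gives short derivations of [1, Theorems 3 and 4]. By the *efficiency* of a sequence of functions we mean the limit superior of the corresponding ratio in (2). It is an upper bound on $\gamma_s$. For a general channel, let *Majority* output $1$ if $\sum_j\psi(y_j)\ge0$, and $-1$ otherwise. For a BSC with $\delta<1/2$ this is the usual Majority function.

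**Theorem 5.** *Let $s>0$.*

1. *For the BSC, the Dictator $f(y^n)=y_1$ has efficiency $(1-2\delta)2^{-s}+2\delta$.*
2. *For any channel with a uniform binary input and $\rho>0$, Majority has efficiency*
$$
2(s+1)\,\mathbb E\big[Q(\beta Z)(1-Q(Z))^s\big],\qquad\beta:=\frac{\rho}{\sqrt{1-\rho^2}},
$$
*where $Z$ is standard normal and $Q$ is its tail function. If $\rho=1$, then $Q(\beta Z)$ is read as $\mathbf 1\{Z<0\}$.*

*Proof.* See Appendix A. ∎

When $\rho=0$, Proposition 1 shows that every sequence of functions has efficiency $1$.

## V. Guessing Efficiency for the Binary Erasure Channel

For the BEC with erasure probability $\epsilon$, we have $\rho^2=1-\epsilon$. Theorem 2 thus gives

$$
\gamma_s\ \ge\ C_s\,2^{-s(1-\epsilon)},
$$

with no optimization left to perform.

For $1/2<\epsilon<1$ this is strictly better than (1). Indeed, put $a:=1/(1-\epsilon)>2$, and let $Q_Y$ be the point mass at the output $1$. This choice shows that $\eta\ge1/(1+\log_2a)>1/a=\rho^2$.

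The *Greedy Dictator* outputs the first unerased symbol. Its output on the all-erased word changes $g$ only by a constant, so it does not affect the law of $R$. The first claim below is [1, Theorem 15].

**Proposition 6.** *Consider the BEC with $s=1$.*

1. *The Greedy Dictator has efficiency at most $1/(2-\epsilon)$, with equality if $\epsilon\le1/2$.*
2. *If $1/2<\epsilon<1$, then Majority has strictly smaller efficiency than the Greedy Dictator.*

*Proof.* See Appendix A. ∎

*Remark 7.* The conjecture that the Greedy Dictator attains $\gamma_s$ for the BEC [1, Conjecture 16] is therefore false for $s=1$ and $1/2<\epsilon<1$. The proposition does not decide the conjecture for $\epsilon\le1/2$.

## Appendix A: Proofs

*Proof of Theorem 5.* For the Dictator, $g(x)=\rho x_1$. So $d_i=\rho$ for $i\le N/2$, and $d_i=-\rho$ otherwise. The indices $i\le N/2$ carry a fraction $2^{-s-1}+o(1)$ of $\sum_i i^s$. By (4), the efficiency is

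$$
(1+\rho)2^{-s-1}+(1-\rho)(1-2^{-s-1})=\rho2^{-s}+1-\rho.
$$

For Majority, note that given $X_j=x$, the output $Y_j$ has density $1+x\psi$ with respect to $P_Y$. Since $\psi(Y_j)$ has mean zero, $\mathbb E[\psi(Y_j)\mathbf 1\{\psi(Y_j)>t\}]\ge0$ for all $t$. Hence $\psi(Y_j)$ is stochastically larger under $x=1$ than under $x=-1$. Thus $g$ is symmetric and nondecreasing in each coordinate, and Alice may list the points by decreasing $\sum_jx_j$.

Put $T:=n^{-1/2}\sum_jX_j$ and $T':=\rho^{-1}n^{-1/2}\sum_j\psi(Y_j)$. By the central limit theorem, $(T,T')$ converges in law to a pair $(Z,Z')$ of standard normals with correlation $\rho$.

A point with $T=t$ has a position in the list between $N\Pr(T>t)$ and $N\Pr(T\ge t)$. Both probabilities converge to $Q(t)$, uniformly in $t$ because $Q$ is continuous. Hence $R/N=Q(BT)+o(1)$ uniformly. The function $(z,z')\mapsto Q(\operatorname{sgn}(z')z)^s$ is bounded and continuous off the null set $\{z'=0\}$, so

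$$
\mathbb E(R/N)^s\ \to\ \mathbb E\big[Q(\operatorname{sgn}(Z')Z)^s\big]=2\,\mathbb E\big[\mathbf 1\{Z'<0\}(1-Q(Z))^s\big]. \tag{12}
$$

The claim follows from $\Pr(Z'<0\mid Z)=Q(\beta Z)$. ∎

*Proof of Proposition 6.* For the Greedy Dictator, $g(x)=(1-\epsilon)\sum_{j=1}^n\epsilon^{j-1}x_j$ up to an additive constant. In the lexicographic list, with $1$ preceding $-1$, the point $x$ has position $\frac{N+1}2-\frac N2\sum_j2^{-j}x_j$. If Alice reads this list forwards or backwards according to $B$, her mean guessing time is

$$
\frac{N+1}2-\frac N2\sum_{j=1}^n2^{-j}\,\mathbb E[BX_j]=\frac{N+1}2-\frac N2\sum_{j=1}^n2^{-j}(1-\epsilon)\epsilon^{j-1}.
$$

After division by $(N+1)/2$, this tends to $1/(2-\epsilon)$. If $\epsilon\le1/2$, then $\epsilon^{j-1}\ge\sum_{k>j}\epsilon^{k-1}$ for every $j$, so the lexicographic list sorts $g$ and is optimal. This proves the first claim.

For the second, define $\theta\in(0,\pi/6)$ by $\sin\theta=\rho/\sqrt2=\sqrt{(1-\epsilon)/2}$. For the Greedy Dictator,

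$$
\operatorname{Var}g(X^n)\le\frac{(1-\epsilon)^2}{1-\epsilon^2}=\frac{1-\epsilon}{1+\epsilon}=\tan^2\theta.
$$

By Proposition 1 and the Cauchy–Schwarz inequality, the optimal guessing time satisfies

$$
\mathbb ER=\frac{N+1}2+\frac1N\sum_{i=1}^Nd_i\Big(i-\frac{N+1}2\Big)\ \ge\ \frac{N+1}2-\tan\theta\,\sqrt{\frac{N^2-1}{12}}.
$$

The efficiency of the Greedy Dictator is therefore at least $1-(\tan\theta)/\sqrt3$.

For Majority, let $Z''$ be a standard normal independent of $(Z,Z')$. By (12), the efficiency is $4\Pr(Z'<0,\ Z''-Z<0)$. Two centered jointly normal variables with correlation $r$ are both negative with probability $\frac14+\frac{\arcsin r}{2\pi}$ (Sheppard's formula). Here $r=-\rho/\sqrt2=-\sin\theta$, so the efficiency is $1-2\theta/\pi$.

Finally, the strictly convex function $(\tan\theta)/\sqrt3$ agrees with $2\theta/\pi$ at $\theta=0$ and $\theta=\pi/6$. It is thus strictly smaller in between, and $1-2\theta/\pi<1-(\tan\theta)/\sqrt3$. ∎
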